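\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RP}{\mathbb{RP}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[Hidden convexity and the Radon--Hurwitz number]{On hidden convexity of quadratic systems in Hilbert spaces: singular points and the Radon--Hurwitz number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W$ be the joint numerical range of finitely many continuous quadratic forms on a real Hilbert space of dimension $n\le\infty$, let $K$ be its closed convex hull and let $d=\dim K$. We prove that every point of $K\setminus W$ is a convex combination of singular boundary points of $K$, unless $d\ge2$ and $d\le n<d+\rho(d-1)$, where $\rho$ is the Radon--Hurwitz number. A boundary point is singular if the boundary is not real analytic near it, or if the supporting operator is not Fredholm. Every excluded pair $(d,n)$ admits a counterexample in which $K$ is a ball. For Hermitian forms and even $d$, no dimension has to be excluded. As an application, we give sufficient conditions for the KKT characterization of global minima of QCQP problems without linear terms, under the Slater condition and a coercivity assumption.
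\end{abstract}
\maketitle

\section{Introduction}

This paper asks how much of the image of a system of quadratic forms is determined by the shape of its convex relaxation. The question comes from the global optimality theory of Quadratically Constrained Quadratic Programming (QCQP).

Let $H\neq\{0\}$ be a real Hilbert space of dimension $n\le\infty$. All operators on $H$ below are continuous and self-adjoint. Consider the problem
\begin{equation}\label{QCQP}\tag{QCQP}
\begin{split}
&\text{Minimize}_{x\in H}\ \ J(x):=\langle x,A_0x\rangle+2\langle b_0,x\rangle\\
&\text{s.t.}\ \ f_k(x):=\langle x,A_kx\rangle+2\langle b_k,x\rangle+c_k\le0,\quad k=1,\dots,m.
\end{split}
\end{equation}
A feasible point $x^*$ is a global minimizer as soon as there is $\gamma\in\R^m_+$ with
\begin{equation}\label{KKT}\tag{KKT}
\nabla\Big(J+\sum_{k=1}^m\gamma_kf_k\Big)(x^*)=0,\quad
\gamma_kf_k(x^*)=0\ \ \forall k,\quad
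A(\gamma):=A_0+\sum_{k=1}^m\gamma_kA_k\succeq0 .
\end{equation}
Bednarczuk and Bruccola \cite{BB} show that, under the Slater condition, \eqref{KKT} is also necessary whenever the generalized image set
\begin{equation}\label{GIS}\tag{GIS}
\{(J(x),f_1(x),\dots,f_m(x))\mid x\in H\}+\inter\R^{m+1}_+
\end{equation}
is convex. They verify this when all $A_k$ are multiples of the identity and the $b_k$ do not span $H$, and they ask how far the class of such problems extends. In their proof, one spare dimension of $H$ fills the inside of a paraboloid. We determine how many spare dimensions are needed to fill a smooth convex surface when the operators are arbitrary.

For operators $P_1,\dots,P_l$ we set
\[
Q(x):=(\langle x,P_ix\rangle)_{i=1}^l,\quad
W:=\{Q(x)\mid\|x\|=1\},\quad K:=\overline{\conv}\,W,\quad d:=\dim K .
\]
The set $W$ is the \emph{joint numerical range}, and $K$ is its semidefinite relaxation. The boundary $\partial K$ is always taken in $\aff K$. If $w$ is an outer normal of $K$ at $y\in\partial K$, then the \emph{supporting operator}
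\begin{equation}\label{M}
M:=(w\cdot y)I-\sum_iw_iP_i
\end{equation}
is non negative.

\begin{definition}
A point $y\in\partial K$ is \emph{regular} if $\partial K$ is a real analytic hypersurface near $y$ and the supporting operator at $y$ is Fredholm. The other points of $\partial K$ are \emph{singular}, and $\Sigma$ denotes their set.
\end{definition}

For $n<\infty$ the Fredholm condition is void and $K$ is semialgebraic. Regularity then just means that $\partial K$ is $C^\infty$ near $y$, see \cite[Proposition 8.1.8]{BCR}.

\begin{definition}
For $k=2^{4a+b}q$ with $q$ odd and $0\le b\le3$, the \emph{Radon--Hurwitz number} is $\rho(k):=8a+2^b$. The pair $(d,n)$ is \emph{exceptional} if
\[
d\ge2\qquad\text{and}\qquad d\le n<d+\rho(d-1).
\]
\end{definition}

For even $d$ only $n=d$ is exceptional. For any $d\geq 2$ at most $2\log_2(d-1)+2$ values of $n$ are exceptional, and $n=\infty$ never is. Our main result, Theorem \ref{main}, states that
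\begin{equation}\label{inclusion}
K\setminus W\subset\conv\Sigma\qquad\text{whenever $(d,n)$ is not exceptional.}
\end{equation}
No structure is required of the operators. In particular, for such pairs $W$ is convex if $K$ has no singular points. For every exceptional pair this fails.

The set $W$ is always convex if $d=2$ and $n\ge3$ \cite{Brickman}. For Hermitian forms it is always convex if $d=2$ \cite{Hausdorff}, or if $d=3$ and $n\ge3$ \cite{AP}. The convexity of the upper image of three real forms has recently been characterized in \cite{HN}. For many forms, convexity results usually rest on algebraic structure, such as $Z$-matrices \cite{JLL} or scalar operators \cite{Beck,BB}.

Three earlier results are closest to \eqref{inclusion}. Gutkin, Jonckheere and Karow \cite{GJK} assume that $n<\infty$ and that the largest eigenvalue of $\sum w_iP_i$ has the same multiplicity for all $w\ne0$. They conclude that $W$ is convex unless the corresponding eigenspaces fill $H$; see also \cite{UV}. Their assumption implies $\Sigma=\emptyset$ (Lemma \ref{multiplicity}), and Example \ref{hopf} shows that their alternative fails for general smooth $K$. Dymarsky \cite{Dym} treats inhomogeneous maps with a positive definite combination. He proves the convexity of a part of the image cut off by a level hyperplane of this combination which avoids the flat edges, and algorithms based on this are developed in \cite{DGVP}. Finally, Li and Poon \cite{LP} show that the range of Hermitian forms is star-shaped when $n$ exceeds a bound of order $d^3$, so that it is then convex if it contains $\partial K$. In \eqref{inclusion} the multiplicities may jump, any hyperplane may separate a point from $\Sigma$, and the bound on $n$ is $d+O(\log d)$ and exact.

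The idea of lifting $\partial K$ to $H$ through eigenvectors comes from \cite{GJK}. When multiplicities jump a continuous lifting need not exist, and we construct one after blowing up the boundary. The lifting is only available over a part of $\partial K$. We close it up by using the topology of the set where a quadratic form is positive, a tool familiar from \cite{AL} and from Kuiper's tight maps \cite{Kuiper}. Adams' theorem \cite{Adams} then gives the bound on $n$. The Radon--Hurwitz number is well known in the theory of quadratic maps between spheres \cite{Yiu}, and the extremal examples are the classical Hopf constructions.

The paper is arranged as follows. Section 2 collects the facts on boundary points, projective spaces and blow-ups. Section 3 contains Theorem \ref{main}, its consequences, the examples and the Hermitian case. In Section 4 we apply Theorem \ref{main} on the kernels of the operators $A(\gamma)$. For problems without linear terms for which some $A(\gamma)$ is coercive, this gives sufficient conditions for the convexity of \eqref{GIS} and, under the Slater condition, for the necessity of \eqref{KKT}.

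\section{Preliminaries}

We write $w\cdot y$ and $|y|$ for the inner product and the norm of $\R^l$, and $S^{d-1}$ for the unit sphere of $\R^d$. An operator $M$ is \emph{coercive} on a subspace if $\langle x,Mx\rangle\ge\alpha\|x\|^2$ there for some $\alpha>0$. A non negative operator with closed range is coercive on $(\ker M)^\perp$.

An affine isomorphism $\aff K\to\R^d$ replaces $P_1,\dots,P_l$ by $d$ linear combinations of $I,P_1,\dots,P_l$. It changes the supporting operators only by positive factors. Hence in the proofs we may assume that $l=d$, and we may choose the origin of $\R^d$ freely.

\subsection{Regular boundary points}

The regular points form an open subset of $\partial K$, so $\Sigma$ and $\conv\Sigma$ are compact. At a regular point $y$ the outer unit normal is unique. We denote the corresponding operator \eqref{M} by $M(y)$. It depends analytically on $y$.

\begin{lemma}\label{exposed}
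Let $y\in\partial K\setminus\conv\Sigma$. Then $\ker M(y)\ne\{0\}$, and $Q(x)=y$ for every unit vector $x\in\ker M(y)$.
\end{lemma}

\begin{proof}
Let $G$ be the intersection of $K$ with its supporting hyperplane at $y$. Suppose that $G\ne\{y\}$. Then a line through $y$ in this hyperplane meets $K$ in a segment $[a,b]\subset\partial K$ with $a\ne b$. If $a$ were regular, a local analytic equation of $\partial K$ would vanish on the line on one side of $a$, hence on both sides, which is impossible. So $a\in\Sigma$, and likewise $b\in\Sigma$. This contradicts $y\notin\conv\Sigma$, and therefore $G=\{y\}$.

The infimum of $\langle x,M(y)x\rangle=w\cdot(y-Q(x))$ over the unit sphere is $0$. Since $M(y)$ has closed range, its kernel is nonzero. Every unit vector $x$ of the kernel satisfies $Q(x)\in G$.
\end{proof}

The next lemma locates $\Sigma$ by means of eigenvalues. It is a local form of a computation in \cite{GJK}, and it is not used in the proof of Theorem \ref{main}.

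\begin{lemma}\label{multiplicity}
Let $n<\infty$, $l=d\ge2$ and $y\in\partial K$. Suppose that the largest eigenvalue $h(w)$ of $P(w):=\sum w_iP_i$ has constant multiplicity near every outer normal $w$ of $K$ at $y$. Then $y$ is regular.
\end{lemma}

\begin{proof}
The function $h$ is the support function of $K$. It is analytic near every outer normal at $y$, and there $\nabla h=y$ at the normal itself. Fix such a unit normal $w$ and a nonzero $v\perp w$. For small $t$, let $x(t)$ be an analytic unit eigenvector of $P(w+tv)$ for the eigenvalue $h(w+tv)$. Differentiating at $t=0$, with $M=h(w)I-P(w)$, we get
\[
M\dot x=(P(v)-(v\cdot y)I)x,\qquad v\cdot\nabla^2h(w)v=2\langle\dot x,M\dot x\rangle .
\]
Suppose that the second expression vanishes. Then $M\dot x=0$, so $x(0)$ is an eigenvector of $P(w+tv)$ with eigenvalue $(w+tv)\cdot y$. As the multiplicity is constant, this is the largest eigenvalue for small $t$. The unit normals at $y$ in the plane of $w$ and $v$ thus form an arc of positive length. It is a proper arc because $K$ has interior points. At an end of this arc the analytic function $w'\mapsto h(w')-w'\cdot y$ vanishes on one side only, a contradiction.

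Hence $\nabla h$ embeds a neighbourhood of $w$ in $S^{d-1}$ analytically into $\R^d$, with image in $\partial K$. By invariance of domain, the image is a neighbourhood of $y$ in $\partial K$.
\end{proof}

\subsection{Projective spaces and the Radon--Hurwitz number}

Homology and cohomology have coefficients in $\Z_2$ unless stated otherwise. Let $\PP(H)$ be the space of lines $[x]$ of $H$. Its cohomology ring is $\Z_2[\xi]/(\xi^n)$ with $\deg\xi=1$. For $n=\infty$ it is $\Z_2[\xi]$, because the unit sphere is then contractible. Thus $H_i(\PP(H))=0$ for $i\ge n$. For $i<n$, the only nonzero element of $H_i(\PP(H))$ is the class of $\PP(V)$, for any subspace $V$ of dimension $i+1$.

\begin{lemma}\label{halfspace}
Let $A$ be an operator and let $\PP^+:=\{[x]\mid\langle x,Ax\rangle>0\}$. Then the map $H_i(\PP(H))\to H_i(\PP(H),\PP^+)$ is onto for every $i$.
\end{lemma}

\begin{proof}
Let $H_+$ and $H_-$ be the spectral subspaces of $A$ for $(0,\infty)$ and $(-\infty,0]$. The maps $[x_++x_-]\mapsto[x_++tx_-]$, $t\in[0,1]$, form a deformation retraction of $\PP^+$ onto $\PP(H_+)$. By the above description of homology, $H_{i-1}(\PP^+)\to H_{i-1}(\PP(H))$ is injective. The claim follows from the exact sequence of the pair.
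\end{proof}

We use the following two classical theorems.

\begin{theorem}[Radon--Hurwitz, \cite{Radon}]\label{RH}
For $1\le r\le\rho(k)$ there are real $k\times k$ matrices $B_1,\dots,B_r$ such that $B(a):=\sum a_iB_i$ satisfies $B(a)^TB(a)=|a|^2I$ for all $a\in\R^r$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.2]{Adams}}]\label{adams}
For $k\geq1$, no continuous map $\RP^{k+\rho(k)}/\RP^{k-1}\to S^k$ has degree $1$ on the sphere $\RP^k/\RP^{k-1}$.
\end{theorem}

We need Theorem \ref{adams} for odd degrees, and we include the standard reduction.

\begin{lemma}\label{odd}
For $k\ge1$, every continuous map $\varphi:\RP^{k+\rho(k)}\to S^k$ induces zero on $H_k$.
\end{lemma}

\begin{proof}
Suppose not, and put $Y:=\RP^{k+\rho(k)}/\RP^{k-1}$. The restriction of $\varphi$ to $\RP^{k-1}$ is null-homotopic. So, up to homotopy, $\varphi$ factors through a map $Y\to S^k$, whose degree $e$ on $S^k=\RP^k/\RP^{k-1}$ is odd.

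If $k$ is odd, the $(k+1)$-cell of $Y$ is attached with degree $2$, so $2e=0$, which is absurd. If $k\in\{2,4,8\}$, then $\rho(k)=k$. The generator of $H^k(S^k)$ has square zero, but it pulls back to $\xi^k$, whose square in $H^{2k}(\RP^{2k})$ is nonzero.

For the remaining even $k$ we have $\rho(k)\le k-1$. Choose an even $N\ge k+\rho(k)$ and put $Y':=\RP^N/\RP^{k-1}\supset Y$. The reduced integral homology of $Y'/S^k=\RP^N/\RP^k$ is a finite $2$-group. By the Atiyah--Hirzebruch spectral sequence, so is each of its reduced stable cohomotopy groups $\pi^j_s$. The exact sequence
\[
\pi_s^k(Y')\to\pi^k_s(S^k)=\Z\to\pi_s^{k+1}(Y'/S^k)
\]
shows that the image of the first map contains a power of $2$. So the image of $\pi^k_s(Y)\to\Z$ contains both a power of $2$ and $e$, hence it contains $1$. Since $\dim Y\le2k-1$, by the Freudenthal theorem every element of $\pi_s^k(Y)$ is represented by a map $Y\to S^k$. This contradicts Theorem \ref{adams}.
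\end{proof}

\subsection{Blow-ups}

We use Hironaka's principalization theorem in the following form, see \cite{Hironaka} and \cite[Theorem 1.10]{BM}.

\begin{theorem}\label{hironaka}
Let $D'$ be a connected real analytic manifold, let $D\subset D'$ be open and relatively compact, and let $s:D'\to\R^N$ be analytic and not identically zero. There are an analytic manifold $\widetilde D$ and a proper analytic map $\pi:\widetilde D\to D$ such that:
\begin{enumerate}
\item for some dense open set $D_0\subset D$, the set $\pi^{-1}(D_0)$ is dense in $\widetilde D$ and $\pi$ maps it diffeomorphically onto $D_0$;
\item the ideal generated by the coordinates of $s\circ\pi$ is locally principal.
\end{enumerate}
\end{theorem}

By (2), locally $s\circ\pi=\beta\tilde s$, with an analytic function $\beta$ and a nowhere vanishing analytic vector $\tilde s$. So the line $[s\circ\pi]$, which by (1) is defined on a dense set, extends to a continuous map $\widetilde D\to\PP(\R^N)$.

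\section{Location of nonconvexity for general quadratic systems}

In this section we prove \eqref{inclusion} and show that the list of exceptional pairs cannot be shortened.

\begin{theorem}\label{main}
Let $H$ be a real Hilbert space of dimension $n\le\infty$. Suppose that a point $y^\circ\in K\setminus\conv\Sigma$ does not belong to $W$. Then
\begin{enumerate}
\item[(i)] the pair $(d,n)$ is exceptional;
\item[(ii)] for every subspace $V\subset H$ of dimension $d$, every ray in $\aff K$ starting at $y^\circ$ meets $\{Q(x)\mid x\in V,\ \|x\|=1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{exposed}, $y^\circ$ lies in the relative interior of $K$. The set $W$ is connected, being a continuous image of $\PP(H)$. If $d\le1$ it would therefore contain $y^\circ$, so $d\ge2$. We may assume that $l=d$ and $y^\circ=0$. Then $Q(x)\ne0$ for $x\neq0$, and
\[
\varphi:\PP(H)\to S^{d-1},\qquad\varphi([x]):=Q(x)/|Q(x)|,
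\]
is continuous. We are going to show that
\begin{equation}\label{essential}
\varphi_*:H_{d-1}(\PP(H))\to H_{d-1}(S^{d-1})\quad\text{is nonzero.}
\end{equation}

\emph{Step 1: a regular cap larger than a hemisphere.}
The compact convex set $\conv\Sigma$, which may be empty, does not contain $0$. So there are $u\in S^{d-1}$ and $\varepsilon\in(0,1/2)$ such that $u\cdot y>2\varepsilon|y|$ on $\conv\Sigma$. Put
\[
D':=\{y\in\partial K\mid u\cdot y<2\varepsilon|y|\},\qquad
D:=\{y\in\partial K\mid u\cdot y<\varepsilon|y|\}.
\]
The closure of $D'$ misses $\conv\Sigma$, so Lemma \ref{exposed} applies to each of its points. Since $0\in\inter K$, the map $y\mapsto y/|y|$ is a diffeomorphism of $D'$ onto the cap $\{v\in S^{d-1}\mid u\cdot v<2\varepsilon\}$. In particular, $D'$ is a connected analytic manifold of dimension $d-1$, and $D$ is relatively compact in it.

\emph{Step 2: lifting the cap to $\PP(H)$.}
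For $y\in\overline{D'}$ the space $\ker M(y)$ is finite dimensional, and $M(y')$ is coercive on $(\ker M(y))^\perp$ for all $y'$ near $y$. By compactness, there is a finite dimensional subspace $L\subset H$, a finite sum of such kernels, such that $M(y)$ is coercive on $L^\perp$ for all $y\in D'$. Let $M_{ij}$ be the blocks of $M(y)$ with respect to $H=L\oplus L^\perp$. Then $M_{22}$ is invertible, and the maps
\[
N(y):=M_{11}-M_{12}M_{22}^{-1}M_{21}:L\to L,\qquad
T(y):=I-M_{22}^{-1}M_{21}:L\to H
\]
depend analytically on $y$. Moreover, $T(y)$ is injective and $\ker M(y)=T(y)\ker N(y)$.

By Lemma \ref{exposed}, $\det N$ vanishes identically. The analytic functions on $D'$ form an integral domain, so $N$ has a nonzero kernel vector over its field of fractions. Clearing denominators, we obtain an analytic map $s:D'\to L$, not identically zero, with $N(y)s(y)=0$ for all $y$.

Let $\pi:\widetilde D\to D$ be given by Theorem \ref{hironaka}, and let $\lambda:\widetilde D\to\PP(L)$ be the continuous extension of $[s\circ\pi]$. By continuity, $\lambda(p)\subset\ker N(\pi(p))$ for all $p$. Thus
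\[
\psi:\widetilde D\to\PP(H),\qquad\psi(p):=T(\pi(p))\lambda(p),
\]
is continuous and $\psi(p)\subset\ker M(\pi(p))$. Lemma \ref{exposed} gives
\begin{equation}\label{lift}
\varphi\circ\psi=g,\qquad\text{where }g(p):=\pi(p)/|\pi(p)|.
\end{equation}

\emph{Step 3: closing up the lifted cap.}
By Sard's theorem, the function $u\cdot g$ has a regular value $\delta\in(0,\varepsilon)$. Since $\pi$ is proper, $X:=\{p\in\widetilde D\mid u\cdot g(p)\le\delta\}$ is a compact $(d-1)$-manifold with boundary $\{u\cdot g=\delta\}$. Let $[X]\in H_{d-1}(X,\partial X)$ be its fundamental class, and put
\[
S^+:=\{v\in S^{d-1}\mid u\cdot v>0\},\qquad
\PP^+:=\varphi^{-1}(S^+)=\{[x]\mid u\cdot Q(x)>0\}.
\]
By \eqref{lift}, $g$ is the composition of the maps of pairs
\[
(X,\partial X)\xrightarrow{\ \psi\ }(\PP(H),\PP^+)\xrightarrow{\ \varphi\ }(S^{d-1},S^+).
\]
By part (1) of Theorem \ref{hironaka}, some $v\in S^{d-1}$ with $u\cdot v<0$ has exactly one preimage under $g$, and $g$ is a local diffeomorphism there. So $g_*[X]$ has a nonzero image in $H_{d-1}(S^{d-1},S^{d-1}\setminus\{v\})$, and hence $g_*[X]\ne0$.

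By Lemma \ref{halfspace}, $\psi_*[X]$ is the image of a class $\alpha\in H_{d-1}(\PP(H))$. The image of $\varphi_*\alpha$ in $H_{d-1}(S^{d-1},S^+)$ is $g_*[X]\neq0$. This proves \eqref{essential}.

\emph{Step 4: conclusion.}
Since $\alpha\ne0$, we have $n\ge d$, and $\alpha$ is the class of $\PP(V)$ for every subspace $V$ of dimension $d$. So $\varphi|_{\PP(V)}$ has odd degree and is onto, which is (ii).

Put $k:=d-1$. If $n\ge d+\rho(k)$, then $H$ has a subspace of dimension $k+\rho(k)+1$. The restriction of $\varphi$ to its projective space is a map $\RP^{k+\rho(k)}\to S^k$ which is nonzero on $H_k$. This contradicts Lemma \ref{odd}, and (i) follows.
\end{proof}

\begin{corollary}\label{convex}
Let $(d,n)$ be not exceptional. If $\Sigma=\emptyset$, then $W=K$. If $\Sigma$ lies in a proper affine subspace of $\aff K$, then $W$ is dense in $K$, and $W=K$ when $n<\infty$.
\end{corollary}

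\begin{proof}
By Theorem \ref{main}, $W$ contains $K\setminus\conv\Sigma$. This set equals $K$ in the first case and is dense in $K$ in the second. For $n<\infty$ the set $W$ is compact.
\end{proof}

The next consequence is a theorem of the alternative for any number of forms, of the kind proved for two forms by Calabi \cite{Calabi}.

\begin{corollary}\label{alternative}
Let $(d,n)$ be not exceptional and let $0\notin\conv\Sigma$. Then exactly one of the following holds:
\begin{enumerate}
\item[(i)] $\langle x,P_1x\rangle=\dots=\langle x,P_lx\rangle=0$ for some $x\ne0$;
\item[(ii)] $\sum w_iP_i$ is coercive for some $w\in\R^l$.
\end{enumerate}
For $n<\infty$ and $l=d\ge2$, the condition $0\notin\conv\Sigma$ holds if one fixed form $u\cdot Q$ is positive definite on every eigenspace of dimension at least $2$ that belongs to the largest eigenvalue of some $\sum w_iP_i$, $w\ne0$.
\end{corollary}

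\begin{proof}
By separation, (ii) means that $0\notin K$, while (i) means that $0\in W$. So Theorem \ref{main} gives the alternative. By Lemma \ref{multiplicity}, a singular point has an outer normal $w$ for which the largest eigenvalue is multiple. The point is then a convex combination of values of $Q$ at unit vectors of this eigenspace. Hence $u\cdot y>0$ on $\Sigma$.
\end{proof}

\begin{example}[Every exceptional pair occurs]\label{hopf}
Let $(d,n)$ be exceptional, and put $k=d-1$ and $r=n-k$. Then $1\le r\le\rho(k)$. With $B(a)$ from Theorem \ref{RH}, the Hopf construction on $H=\R^r\times\R^k$ is
\begin{equation}\label{hopfmap}
Q(a,z):=\big(|a|^2-|z|^2,\ 2B(a)z\big)\in\R^d .
\end{equation}
We have $|Q(a,z)|=|a|^2+|z|^2$, and $B(a)$ is invertible for $a\ne0$. Hence $W=S^{d-1}$. So $K$ is the unit ball and $\Sigma=\emptyset$, but no interior point of $K$ is attained.

If $r\ge2$, multiply $B_2,\dots,B_r$ by $\theta\in(0,1)$. Then $K$ does not change, while
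\[
W=\{(t,v)\in[-1,1]\times\R^k\mid\theta^2(1-t^2)\le|v|^2\le1-t^2\}.
\]
Thus the range can be different from both $K$ and $\partial K$, although $K$ is a ball.\qed
\end{example}

\begin{example}[Singular points matter]
On $\R^2\times\R^{n-2}$, with any finite $n\ge3$, let $Q(x,z):=(x_1^2-x_2^2,\,2x_1x_2,\,|z|^2)$. Then $K$ is a solid cone over a disc and $W$ is its lateral surface. The set $\Sigma$ consists of the apex and the base circle, and $K\setminus W$ is dense in $\conv\Sigma$.\qed
\end{example}

\begin{example}[Scalar operators]
Let $e_1,\dots,e_k$ be orthonormal vectors of $H$, with $1\le k<\dim H$. On $\R\times H$ consider
\[
Q(\tau,x):=\big(\tau^2-\|x\|^2,\ 2\tau\langle e_1,x\rangle,\dots,2\tau\langle e_k,x\rangle\big).
\]
Here $K$ is the unit ball of $\R^{k+1}$, and only the pole $(-1,0,\dots,0)$ can be singular. The unit sphere of $\{0\}\times H$ is mapped to this pole, and $\dim H\ge k+1=d$. So statement (ii) of Theorem \ref{main} is impossible, and $W=K$. After division by $\tau^2$, this says that the image of $x\mapsto(\|x\|^2,\langle e_1,x\rangle,\dots,\langle e_k,x\rangle)$ is a solid paraboloid. Taking affine images, we recover the convexity theorem of \cite{BB} for scalar problems.\qed
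\end{example}

\begin{example}[Bilinear equations on two spheres]
Let $B_1,\dots,B_k$ be any real $r\times s$ matrices and let
\[
R:=\{(a\cdot B_iz)_{i=1}^k\mid|a|=|z|=1\}.
\]
Assume that $\conv R$ has nonempty interior and a $C^\infty$ boundary. Then \emph{$R$ is convex unless $k<r+s\le k+\rho(k)$}.

To see this, let $\nu$ be the norm with unit ball $\conv R$, and put $Q(a,z):=(|a|^2-|z|^2,\,(2a\cdot B_iz)_{i=1}^k)$. Then
\[
W=\{(t,\sqrt{1-t^2}\,v)\mid|t|\le1,\ v\in R\},\qquad K=\{(t,v)\mid t^2+\nu(v)^2\le1\}.
\]
So $\Sigma\subset\{(\pm1,0)\}$, and Corollary \ref{convex} applies. The section $t=0$ gives the claim. The largest eigenvalue has multiplicities $r$ and $s$ at the two poles, so it need not have constant multiplicity.\qed
\end{example}

A complex Hilbert space with Hermitian operators $P_i$ is also a real one, with the same sets $W$, $K$ and $\Sigma$. In this case there are fewer exceptions.

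\begin{theorem}\label{complex}
Let $H$ be a complex Hilbert space of complex dimension $n\le\infty$, and let the $P_i$ be Hermitian. If $d$ is even, then $K\setminus W\subset\conv\Sigma$. If $d=2k+1$ and this inclusion fails, then $k\ge1$ and
\begin{enumerate}
\item[(i)] $k+1\le n\le k+\rho(2k)/2$;
\item[(ii)] $n\ge k+2$ only if $k$ is even, and $n\ge k+3$ only if $8$ divides $k$.
\end{enumerate}
For every $k\ge1$ the inclusion can fail with $n=k+1$, and for even $k$ also with $n=k+2$.
\end{theorem}

\begin{proof}
Suppose that the inclusion fails. By Theorem \ref{main}, the pair $(d,2n)$ is exceptional, so $n<\infty$. The map $\varphi$ factors through a map $\varphi_{\mathbb C}:\mathbb{CP}^{n-1}\to S^{d-1}$, which by \eqref{essential} is nonzero on $H_{d-1}$. As $\mathbb{CP}^{n-1}$ has no homology in odd degrees, $d-1=2k$, and (i) follows.

For (ii) we use the integrality argument of Atiyah and Todd \cite{AT}. Let $\sigma$ generate $H^{2k}(S^{2k};\Z)$ and let $\eta$ generate $H^2(\mathbb{CP}^{n-1};\Z)$. Then $\varphi_{\mathbb C}^*\sigma=q\eta^k$ with $q$ odd. By Bott periodicity, $\sigma$ is the Chern character of a class in complex K-theory, hence so is $q\eta^k$. The Chern characters on $\mathbb{CP}^{n-1}$ are the integer polynomials in $t=e^\eta-1$, where $t^n=0$. Therefore the coefficients of
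\[
q\,(\log(1+t))^k=q\,t^k\Big(1-\frac k2\,t+\frac{k(3k+5)}{24}\,t^2-\cdots\Big)
\]
in degrees below $n$ are integers. If $n\ge k+2$, then $k$ is even and $3k+5$ is odd. If $n\ge k+3$, it follows that $8$ divides $k$.

Finally, let $Q(a,z):=(|a|^2-|z|^2,\,2\bar az)$ on $\mathbb C\times\mathbb C^k$ or, for even $k$, on the quaternionic space $\mathbb H\times\mathbb H^{k/2}$. This map is invariant under left multiplication by complex numbers of modulus one, so its coordinates are Hermitian forms. As in Example \ref{hopf}, $W=S^{2k}$.
\end{proof}

\section{Global minima characterization for (H-QCQP)}

We now apply Theorem \ref{main} to problems without linear terms:
\begin{equation}\label{HQ}\tag{H-QCQP}
\text{Minimize}_{x\in H}\ \langle x,A_0x\rangle\quad\text{s.t.}\quad f_k(x)=\langle x,A_kx\rangle+c_k\le0,\ \ k=1,\dots,m.
\end{equation}

\begin{assumption}\label{coercive}
There is $\hat\gamma\in\R^m_+$ such that $A(\hat\gamma)$ is coercive.
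\end{assumption}

After the change of variables $x\mapsto A(\hat\gamma)^{-1/2}x$ we have $A(\hat\gamma)=I$, and we assume this from now on. Let $Q(x):=(\langle x,A_kx\rangle)_{k=0}^m$ and $\ell_\gamma(r):=r_0+\sum_{k=1}^m\gamma_kr_k$. Since $\ell_{\hat\gamma}=1$ on $K$, the convex cone $C:=\R_+K$ is closed. It contains $Q(H)$, and the convex relaxation of \eqref{HQ} is
\begin{equation}\label{R}\tag{R}
\text{Minimize}_{r\in C}\ r_0\quad\text{s.t.}\quad r_k+c_k\le0,\ \ k=1,\dots,m.
\end{equation}
For $\gamma\in\R^m_+$ with $A(\gamma)\succeq0$, put $V_\gamma:=\ker A(\gamma)$. If $V_\gamma\neq\{0\}$, we denote by $W_\gamma$, $K_\gamma$, $\Sigma_\gamma$ the sets $W$, $K$, $\Sigma$ for the restriction of $Q$ to $V_\gamma$.

\begin{lemma}\label{relax}
Let Assumption \ref{coercive} hold, and let some $r\in C$ satisfy the inequalities of \eqref{R} strictly. Then \eqref{R} has a solution $\bar r$, and there is $\gamma\in\R^m_+$ with
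\begin{equation}\label{mult}
A(\gamma)\succeq0,\qquad\ell_\gamma(\bar r)=0,\qquad\gamma_k(\bar r_k+c_k)=0\quad\forall k.
\end{equation}
If $\bar r\ne0$ and $A(\gamma)$ has closed range, then $V_\gamma\ne\{0\}$ and $\bar y:=\bar r/\ell_{\hat\gamma}(\bar r)\in K_\gamma$.
\end{lemma}

\begin{proof}
On each sublevel set of \eqref{R} the function $\ell_{\hat\gamma}$ is bounded. So these sets are compact and $\bar r$ exists. By \cite[Theorems 28.1 and 28.2]{Rock}, there is $\gamma\ge0$ such that the last condition of \eqref{mult} holds and $\bar r$ minimizes $\ell_\gamma$ over $C$. As $C$ is a cone, the minimum is $0$, which gives the first two conditions.

If $\bar r\neq 0$, the point $\bar y\in K=\conv\overline W$ is therefore a convex combination of points $y\in\overline W$ with $\ell_\gamma(y)=0$. Write such a point as $y=\lim Q(x_j)$ with $\|x_j\|=1$. Then $\langle x_j,A(\gamma)x_j\rangle\to0$. Since $A(\gamma)$ is coercive on $V_\gamma^\perp$, the distance from $x_j$ to $V_\gamma$ tends to $0$. Hence $V_\gamma\ne\{0\}$ and $y\in\overline{W_\gamma}$.
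\end{proof}

The first result concerns a single problem.

\begin{theorem}\label{single}
Let Assumption \ref{coercive} hold and let $f_k(x_0)<0$, $k=1,\dots,m$, for some $x_0\in H$. Take $\bar r$ and $\gamma$ from Lemma \ref{relax}. If $\bar r\ne0$, assume that $A(\gamma)$ has closed range, that $(\dim K_\gamma,\dim V_\gamma)$ is not exceptional and that $\bar y\notin\conv\Sigma_\gamma$. Then \eqref{HQ} has a global minimizer, and a feasible point is a global minimizer if and only if it satisfies \eqref{KKT}.
\end{theorem}

\begin{proof}
If $\bar r\ne0$, Theorem \ref{main} gives $\bar y\in W_\gamma$. So in all cases $\bar r=Q(\bar x)$ for some $\bar x$, and $\bar x$ is a global minimizer. By \eqref{mult}, the optimal value is $\bar r_0=\sum\gamma_kc_k$. For any global minimizer $x^*$ we get
\[
0\le\langle x^*,A(\gamma)x^*\rangle=\bar r_0+\sum_k\gamma_k(f_k(x^*)-c_k)=\sum_k\gamma_kf_k(x^*)\le0 .
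\]
Hence $A(\gamma)x^*=0$ and $\gamma_kf_k(x^*)=0$ for all $k$, which is \eqref{KKT}. Conversely, a feasible point satisfying \eqref{KKT} minimizes the convex Lagrangian. The Lagrangian equals $J$ at this point and is at most $J$ on the feasible set, so the point is a global minimizer.
\end{proof}

The second result describes a class of operators and holds for all constants $c_k$.

\begin{theorem}\label{class}
Let Assumption \ref{coercive} hold. For every $\gamma\in\R^m_+$ with $A(\gamma)\succeq0$, assume that $A(\gamma)$ has closed range and that, if $V_\gamma\neq\{0\}$ and $\dim K_\gamma\ge2$,
\begin{enumerate}
\item[(a)] $\Sigma_\gamma$ lies in a proper affine subspace of $\aff K_\gamma$;
\item[(b)] the pair $(\dim K_\gamma,\dim V_\gamma)$ is not exceptional.
\end{enumerate}
Then \eqref{GIS} is convex. Consequently, for all $c_1,\dots,c_m$ for which the Slater condition holds, a feasible point of \eqref{HQ} is a global minimizer if and only if it satisfies \eqref{KKT}.
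\end{theorem}

\begin{proof}
Each $W_\gamma$ is dense in $K_\gamma$. This follows from Corollary \ref{convex}, or from connectedness if $\dim K_\gamma\le1$. We claim that
\begin{equation}\label{equal}
Q(H)+\inter\R^{m+1}_+=C+\inter\R^{m+1}_+ .
\end{equation}
Let $r\in C$ and let $p>r$ coordinatewise. Apply Lemma \ref{relax} with $c_k=-(r_k+p_k)/2$. We obtain $\bar r<p$ such that $\bar r=0$ or $\bar r\in\R_+K_\gamma$. By density, $\bar r\in\overline{Q(H)}$, so $Q(x)<p$ for some $x$. This proves \eqref{equal}. The set \eqref{GIS} is a translate of \eqref{equal}, hence convex.

The rest is the separation argument of \cite{BB}. If $x^*$ is a global minimizer, the point $(J(x^*),0,\dots,0)$ is not in the open convex set \eqref{GIS}. So there is a nonzero $(\gamma_0,\gamma)\ge0$ with $\gamma_0(J-J(x^*))+\sum\gamma_kf_k\ge0$ on $H$. The Slater condition gives $\gamma_0>0$, and \eqref{KKT} follows with the multiplier $\gamma/\gamma_0$. Sufficiency was shown in Theorem \ref{single}.
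\end{proof}

\begin{example}[No pair can be removed from condition (b)]
Let $(d,n)$ be exceptional and let $Q_0:\R^n\to\R^d$ be the map \eqref{hopfmap}. Choose vectors $v_1,\dots,v_{d+1}$ which span $\R^d$ and have sum zero. Consider the problem
\[
\text{Minimize}\ -\|x\|^2\quad\text{s.t.}\quad\|x\|^2+v_k\cdot Q_0(x)\le1,\quad k=1,\dots,d+1 .
\]
Assumption \ref{coercive} holds with $\hat\gamma_k=2/(d+1)$, and $0$ is a Slater point. The feasible set is compact, so a global minimizer exists.

Put $\mu=\sum\gamma_k$ and $v=\sum\gamma_kv_k$. Then $A(\gamma)\succeq0$ means $\mu\ge1+|v|$. If $V_\gamma\ne\{0\}$, then either $v\neq0$ and $K_\gamma$ is a point, or $v=0$, $V_\gamma=\R^n$ and $K_\gamma$ is an ellipsoid of dimension $d$. So (a) always holds, and (b) fails only through the pair $(d,n)$.

At a feasible point satisfying \eqref{KKT} we would have $\|x\|^2=\mu\ge1$. Then $v_k\cdot Q_0(x)\le0$ for all $k$, so $Q_0(x)=0$. This contradicts $|Q_0(x)|=\|x\|^2$. Hence no global minimizer satisfies \eqref{KKT}.\qed
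\end{example}

\section{Conclusions}

Outside the exceptional pairs $(d,n)$, the semidefinite relaxation of a system of real quadratic forms can add points only within the convex hull of its own singular boundary points. By Example \ref{hopf}, the exceptional pairs are exactly those for which this can fail. The conditions of Section 4 are sufficient only, so they do not describe the largest class of problems asked for in \cite{BB}. We leave open whether strict convexity of $K$ can replace smoothness in Corollary \ref{convex} for $n<\infty$. We also leave open the exact list of exceptions for Hermitian forms when $d\equiv1\pmod{16}$; for all other $d$ it is given by Theorem \ref{complex}.

\end{document}
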